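# The Sample Size Needed to Reject the Independent Component Model at Student and Other Gaussian Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to reject the $p$-dimensional independent component model when the data follow a spherical Gaussian scale mixture $\sqrt S\,G$, where $S$ has a fixed nondegenerate law. Tests must keep their level for all mixing matrices and all absolutely continuous sources. As $p\to\infty$, the required sample size is always $O(\sqrt p)$, and it stays bounded if and only if $S$ is not infinitely divisible. For the spherical Student law with any fixed number of degrees of freedom, its exact order is $\sqrt p/(\log p)^{3/2}$. The lower bound holds for every test and comes from sparse sources that imitate a Student sample. We also construct an affine-invariant test that has finite-sample level and does not estimate the mixing matrix. If $\mathsf E S^{-2}<\infty$, it is consistent with $p+O(\log p)$ observations, whereas all affine-invariant tests are trivial with $p+1$.

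## 1 Introduction

### 1.1 Testing the independent component model in high dimension

A random vector in $\mathbb R^p$ follows the *independent component model* (ICM) if

$$X=\mu+\Omega Z, \tag{1}$$

where $\Omega$ is an invertible $p\times p$ matrix and the sources $Z_1,\dots,Z_p$ are independent. Write $\mathcal H_0$ for the set of laws (1) with absolutely continuous sources. A test $\phi$, possibly randomized, has *level* $\alpha$ if $\mathsf E_P\phi\le\alpha$ for all $P\in\mathcal H_0$.

Following Matteson and Tsay (2017), Hallin, Meintanis and Nordhausen (2024) propose tests of $\mathcal H_0$. Their aims are consistency, affine invariance, and a level that holds whatever the source distributions. Their first benchmark alternative is the spherical Student law, and their simulations lead them to warn that thousands of observations may be needed. We determine how much data the testing problem itself demands, at this alternative and its relatives, as the dimension grows. We adopt their level requirement but use none of their results.

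The theory in these two papers, as in Schkoda and Drton (2025), is for fixed $p$. The closest high-dimensional work is Liu, Wang and Lopes (2026). They establish the asymptotic level of a fourth-moment test when $n$ is proportional to $p$, the sources are i.i.d. with bounded moments of some order above eight, and the mixing matrix is symmetric and satisfies spectral conditions. Power is studied there by simulation. Auddy and Yuan (2025) obtain the sample size needed to *estimate* $\Omega$. We know of no earlier lower bound on the sample size of arbitrary tests of $\mathcal H_0$ in growing dimension.

One might expect the Student alternative to be easy. Nearly orthogonal observations from an ICM with bounded moments have nearly equal lengths, while those from a scale mixture do not; see Hall, Marron and Neeman (2005) and El Karoui (2009). Without moment bounds, this reasoning fails, and the extent of the failure depends on the infinite divisibility of the scale.

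### 1.2 Main results

Fix a nondegenerate law $\nu$ on $(0,\infty)$. Let $Q_{\nu,p}$ be the law of $\sqrt S\,G$, where $S\sim\nu$ and $G\sim N(0,I_p)$ are independent. Fix $0<\alpha<\gamma<1$.

Let $N(p)$ be the least $n$ such that some level-$\alpha$ test based on $n$ i.i.d. observations has power at least $\gamma$ at $Q_{\nu,p}$. The test may depend on $\nu$. Define $N_{\rm aff}(p)$ in the same way for affine-invariant tests. Limits are taken as $p\to\infty$, and constants may depend on $\nu,\alpha,\gamma$.

If $\nu$ is infinitely divisible, then

$$\Phi(u):=-\log \mathsf E e^{-uS}=s_0u+\int_0^\infty(1-e^{-ux})\,\Lambda(dx),$$

with drift $s_0\ge0$ and Lévy measure $\Lambda\neq0$.

**Assumption 1.** The law $\nu$ is infinitely divisible with $s_0=0$. For some $\beta\in(0,1)$ and $c_1,c_2,x_1>0$,

$$c_1x^{-1-\beta}dx\le\Lambda(dx)\le c_2x^{-1-\beta}dx\quad\text{on }(0,x_1].$$

**Theorem 1.1.**

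1. *If $\nu$ is not infinitely divisible, then $N(p)=O(1)$.*
2. *If $\nu$ is infinitely divisible, then $N(p)\to\infty$ and $N(p)=O(\sqrt p)$.*
3. *Under Assumption 1, $N(p)\asymp\sqrt p/(\log p)^{1+\beta}$.*

**Corollary 1.2.** *For the spherical Student law with fixed degrees of freedom $d>0$,*

$$N(p)\asymp\frac{\sqrt p}{(\log p)^{3/2}}.$$

*For the spherical stable law of index $a\in(0,2)$, $N(p)\asymp\sqrt p/(\log p)^{1+a/2}$.*

**Proof.** In the stable case, $S$ is positive stable of index $a/2$. In the Student case, $S=d/\chi^2_d$ is infinitely divisible (Grosswald, 1976) and self-decomposable (Halgreen, 1979). Hence $\Lambda$ has a nonincreasing density (Sato, 1999, Corollary 15.11).

The Laplace transform of $S$ is a constant multiple of $u^{d/4}K_{d/2}(\sqrt{2du})$, where $K_{d/2}$ is the modified Bessel function. Thus $\Phi(u)\sim\sqrt{2du}$ as $u\to\infty$, and $s_0=0$. By Karamata's Tauberian theorem and the monotone density theorem, the Lévy density is asymptotic to $\sqrt{d/(2\pi)}\,x^{-3/2}$ at zero. So Assumption 1 holds with $\beta=1/2$. ∎

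For comparison, if the null hypothesis specified $\Omega=I_p$, a bounded sample would suffice. Indeed, the first two coordinates of $\sqrt S\,G$ are dependent, and their joint law does not involve $p$. A bounded sample also suffices if the kurtosis of the sources is bounded (Remark 3.3). The growth of $N(p)$ is thus the cost of leaving both the mixing matrix and the sources unrestricted.

Affine invariance forces $n>p+1$. Our second result shows that little more is needed.

**Theorem 1.3.** *If $\mathsf E S^{-2}<\infty$, as holds for every Student law, then for some $C$ and all large $p$,*

$$p+2\le N_{\rm aff}(p)\le p+C\log p .$$

Several ingredients come from other settings. A normal variance mixture inherits infinite divisibility from its scale (Kelker, 1971), which suggests building it from independent jumps. The factor $\sqrt p$ comes from a birthday argument, as in uniformity testing (Paninski, 2008). Replacing the small jumps of a Lévy measure while matching moments is a simulation device (Tankov, 2010; Chi, 2013). Pairing moment matching with Chebyshev polynomials to identify a logarithmic factor follows Wu and Yang (2019).

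### 1.3 Outline of the paper

Section 2 proves the lower bounds of Theorem 1.1, and Section 3 proves its upper bounds. Section 4 treats affine-invariant tests, and Section 5 concludes. The Appendix proves a compound Poisson approximation used in Section 2.

## 2 Lower bounds

### 2.1 Sparse sources and a random mixing matrix

Arrange the observations as the columns of a $p\times n$ matrix, and let $\phi$ have level $\alpha$. For a positive semidefinite $n\times n$ matrix $\Sigma$, let $g(\Sigma)$ be the expectation of $\phi$ when the *rows* of the data matrix are i.i.d. $N(0,\Sigma)$. By Scheffé's lemma, $g$ is continuous at every nonsingular $\Sigma$. The power of $\phi$ at $Q_{\nu,p}$ is

$$\mathsf E\,g(\operatorname{diag}(S_1,\dots,S_n)),\qquad S_j\text{ i.i.d. with law }\nu .$$

**Lemma 2.1.** *If the $p\times n$ matrix $\mathbf Z$ has i.i.d. entries with any symmetric law, then*

$$\mathsf E\big[g(\mathbf Z^\top\mathbf Z)\,1\{\det\mathbf Z^\top\mathbf Z>0\}\big]\le\alpha .$$

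**Proof.** Choose matrices $\mathbf Z_k\to\mathbf Z$ almost surely, each having i.i.d. entries with a smooth, symmetric, compactly supported density. Let $\Omega$ be an independent $p\times p$ matrix of i.i.d. standard normal entries.

Given $\Omega$, the columns of $\Omega\mathbf Z_k$ are a sample from a law in $\mathcal H_0$. Given $\mathbf Z_k$, its rows are i.i.d. $N(0,\mathbf Z_k^\top\mathbf Z_k)$. Hence $\mathsf Eg(\mathbf Z_k^\top\mathbf Z_k)\le\alpha$, and Fatou's lemma concludes. ∎

**Proposition 2.2.** *Let $\nu'$ be a compound Poisson law on $[0,\infty)$ with jump rate $\lambda$. The power at $Q_{\nu,p}$ of any level-$\alpha$ test is at most*

$$\alpha+n\,d_{\rm TV}(\nu,\nu')+\frac{n^2\lambda^2}{2p}. \tag{2}$$

**Proof.** Let $J_{\ell j}$, for $\ell\le p$ and $j\le n$, be i.i.d. compound Poisson variables with rate $\lambda/p$ and the same jump law as $\nu'$. Put $\mathbf Z_{\ell j}=\pm\sqrt{J_{\ell j}}$, with independent fair signs. The sums $S_j'=\sum_\ell J_{\ell j}$ are i.i.d. with law $\nu'$. Couple them optimally with i.i.d. variables $S_j\sim\nu$.

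Consider the event that $S_j=S'_j$ for all $j$ and that no row of $\mathbf Z$ has two nonzero entries. Its complement has probability at most $n\,d_{\rm TV}(\nu,\nu')+p\binom n2(\lambda/p)^2$. On this event, $\mathbf Z^\top\mathbf Z=\operatorname{diag}(S_1,\dots,S_n)$, which is nonsingular. Now apply Lemma 2.1. ∎

To use (2), we need an accurate approximation with few jumps. The following lemma is proved in the Appendix.

**Lemma 2.3.** *Under Assumption 1, there is a constant $C$ such that, for all large $L$, some compound Poisson law $\nu'$ on $[0,\infty)$ has jump rate at most $CL^{1+\beta}$ and satisfies $d_{\rm TV}(\nu,\nu')\le e^{-L}$.*

Take $L=\log p$ and $n\le c\sqrt p/L^{1+\beta}$. Then (2) is at most $\alpha+c^2C^2/2+o(1)$, which is less than $\gamma$ if $c$ is small. This proves the lower bound in Theorem 1.1(3). The proof uses the level constraint only for i.i.d. sources with smooth, symmetric, compactly supported densities.

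### 2.2 General infinitely divisible scales

**Proposition 2.4.** *If $\nu$ is infinitely divisible and $n$ is fixed, the largest power at $Q_{\nu,p}$ of a level-$\alpha$ test tends to $\alpha$. Consequently, $N(p)\to\infty$.*

**Proof.** Put $\Phi_0(u)=\Phi(u)-s_0u$, so that $\Phi_0(u)=o(u)$ at infinity. Let $J_{\ell j}$, for $\ell\le m$ and $j\le n$, be i.i.d. with Laplace transform $e^{-\Phi_0/m}$. We first show that, for $i\ne j$,

$$m\sum_{\ell\le m}J_{\ell i}J_{\ell j}\to0\quad\text{in probability as }m\to\infty. \tag{3}$$

Given $(J_{\ell i})_\ell$, the Laplace transform at $1$ of this variable is $\exp\{-m^{-1}\sum_\ell\Phi_0(mJ_{\ell i})\}$. For each $\eta>0$ there is a $C_\eta$ with

$$\Phi_0(u)\le\eta+\eta u+C_\eta(1-e^{-u})\quad\text{for all }u\ge0.$$

The law of $\sum_\ell J_{\ell i}$ does not depend on $m$, and $\mathsf E(1-e^{-mJ_{\ell i}})\le\Phi_0(m)/m\to0$. Thus the exponent tends to zero in probability, proving (3).

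Let $\mathbf Z$ be the $m\times n$ matrix with entries $\pm\sqrt{J_{\ell j}}$, with independent fair signs, and put $\Sigma=s_0I_n+\mathbf Z^\top\mathbf Z$. The diagonal entries of $\Sigma$ are i.i.d. with law $\nu$. By (3), its off-diagonal entries are $o_{\mathsf P}(m^{-1/2})$.

Take $m=p$ if $s_0=0$. If $s_0>0$, let $m/p\to0$ so slowly that the off-diagonal entries are still $o_{\mathsf P}(p^{-1/2})$. In both cases, the Kullback–Leibler divergence of $N(0,\Sigma)^{\otimes p}$ from $N(0,\operatorname{diag}\Sigma)^{\otimes p}$ is

$$-\tfrac p2\log\det\operatorname{Corr}(\Sigma)=o_{\mathsf P}(1).$$

The power of $\phi$ is therefore $\mathsf Eg(\Sigma)+o(1)$, uniformly in $\phi$. If $s_0=0$, Lemma 2.1 finishes the proof, since $\Sigma$ is nonsingular with probability tending to one.

If $s_0>0$, take $\Omega=(\Omega_1,O)$. Here $\Omega_1$ is a standard Gaussian $p\times m$ matrix, and $O$ is an independent, uniformly distributed $p\times(p-m)$ matrix with orthonormal columns. Use $\mathbf Z$ for the first $m$ sources and $N(0,s_0p/(p-m))$ variables for the others. The data matrix is $\Omega_1\mathbf Z+\sqrt{s_0}\,B$, where $B$ is independent of $\Omega_1\mathbf Z$, its law is invariant under left orthogonal transformations, and

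$$B^\top B\sim\tfrac p{p-m}\operatorname{Wishart}_n(p-m).$$

For large $p$, $B$ has a density. Thus $A\mapsto\mathsf E\phi(A+\sqrt{s_0}B)$ is continuous. Approximating the first $m$ sources by absolutely continuous ones gives $\mathsf E\phi(\Omega_1\mathbf Z+\sqrt{s_0}B)\le\alpha$.

By invariance, the total variation distance between $B$ and a standard Gaussian matrix equals that between $B^\top B$ and $\operatorname{Wishart}_n(p)$. This distance tends to zero by Bartlett's decomposition. Indeed, the off-diagonal entries of both triangular factors are centered normal with variance $1+o(1)$. Their squared diagonal entries are scaled chi-square variables with mean $p+O(1)$ and variance $2p(1+o(1))$, to which the local limit theorem applies. Replacing $B$ by a standard Gaussian matrix yields $\mathsf Eg(\Sigma)\le\alpha+o(1)$. ∎

## 3 A test based on lengths and angles

### 3.1 The test statistics

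From $2n$ observations, $n\ge2$, form $U_j=(X_{2j-1}-X_{2j})/\sqrt p$ and define

$$K_n=\sup_{u\ge0}\Big|\frac1n\sum_{j=1}^ne^{-u\|U_j\|^2}-(\mathsf Ee^{-uS})^2\Big|,\qquad A_n=\max_{i<j}|\cos(U_i,U_j)| .$$

For $\varepsilon\in(0,1)$, the test $\phi_{n,\varepsilon}$ rejects $\mathcal H_0$ when $K_n\le\varepsilon$ and $A_n\le\varepsilon$.

We use three standard facts.

- For $a,b>0$ and $u\ge0$, convexity gives $|e^{-ua}-e^{-ub}|\le|a/b-1|$.
- The uniform error of an empirical Laplace transform is at most that of the empirical distribution function. It therefore exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990).
- Two independent uniform directions in $\mathbb R^p$ satisfy $\mathsf P(|\cos|>t)\le2e^{-pt^2/2}$.

Under $Q_{\nu,p}$, the $U_j$ have uniform directions, and $\|U_j\|^2$ has the law of $(S+S')\chi^2_p/p$, with $S'$ an independent copy of $S$. Since $\mathsf E|\chi_p^2/p-1|\le\sqrt{2/p}$, the power of $\phi_{n,\varepsilon}$ is at least

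$$1-2e^{-n\varepsilon^2/2}-n^2e^{-p\varepsilon^2/2}\qquad\text{whenever }\varepsilon\ge\sqrt{8/p}. \tag{4}$$

Under $\mathcal H_0$, the $U_j$ are independent copies of

$$U=\sum_{\ell=1}^pe_\ell\sqrt{Y_\ell}\,a_\ell .$$

Here the $a_\ell$ are fixed unit vectors, the $Y_\ell$ are positive, the $e_\ell$ are fair signs, and all $2p$ variables are independent. Put $V=\sum_\ell Y_\ell$, and let primes denote an independent copy. The next lemma shows that near-orthogonality makes $\|U\|^2$ behave like $V$, whatever the mixing matrix.

**Lemma 3.1.** *With $\chi=\mathsf E\cos^2(U,U')$,*

$$\sum_\ell\big(\mathsf E[Y_\ell/V]\big)^2\le9\chi,\qquad \mathsf E\Big(\frac{\|U\|^2+\|U'\|^2}{V+V'}-1\Big)^2\le9\chi .$$

**Proof.** Condition on $(Y,Y')$, and put $g_{k\ell}=\langle a_k,a_\ell\rangle$. The variable $\langle U,U'\rangle$ is bilinear in the two sign vectors. Its second moment is $\sigma^2=\sum_{k,\ell}Y_kY'_\ell g_{k\ell}^2$, and its fourth moment is at most $9\sigma^4$. By Hölder's inequality, its first absolute moment is at least $\sigma/3$. By Cauchy–Schwarz, the square of that moment is at most $VV'\,\mathsf E[\cos^2(U,U')\mid Y,Y']$. Thus

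$$\mathsf E[\sigma^2/(VV')]\le9\chi .$$

Keeping only the terms $k=\ell$ gives the first inequality.

Conditionally, $\|U\|^2$ has mean $V$ and variance $2\sum_{k\ne\ell}Y_kY_\ell g_{k\ell}^2$, and it is independent of $\|U'\|^2$. Exchanging $Y_\ell$ and $Y'_\ell$ changes neither the joint law nor $V+V'$. The left side of the second inequality therefore equals

$$4\sum_{k\ne\ell}g_{k\ell}^2\,\mathsf E\frac{Y_kY_\ell}{(V+V')^2}=4\sum_{k\ne\ell}g_{k\ell}^2\,\mathsf E\frac{Y_kY'_\ell}{(V+V')^2}\le\mathsf E\frac{\sigma^2}{VV'}.\qquad∎$$

Suppose that $2e^{-2n\varepsilon^2}\le\alpha$ and that $\phi_{n,\varepsilon}$ rejects with probability greater than $\alpha$ under some law in $\mathcal H_0$. We claim that this law satisfies

$$\sup_{u\ge0}\big|\mathsf Ee^{-uV}-(\mathsf Ee^{-uS})^2\big|\le5\sqrt\varepsilon,\qquad\max_\ell\mathsf E[Y_\ell/V]\le8\varepsilon . \tag{5}$$

First, the condition on $K_n$ forces $\mathsf Ee^{-u\|U\|^2}$ to be within $2\varepsilon$ of $(\mathsf Ee^{-uS})^2$ for every $u$. Next, considering $\lfloor n/2\rfloor$ disjoint pairs, the condition on $A_n$ forces

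$$\mathsf P(|\cos(U,U')|>\varepsilon)\le3n^{-1}\log(1/\alpha)\le6\varepsilon^2 .$$

So $\chi\le7\varepsilon^2$. Lemma 3.1 gives the second part of (5), and also

$$\big|(\mathsf Ee^{-u\|U\|^2})^2-(\mathsf Ee^{-uV})^2\big|\le8\varepsilon .$$

These two Laplace transforms therefore differ by at most $\sqrt{8\varepsilon}$, which gives the first part.

### 3.2 Scales that are not infinitely divisible

**Proposition 3.2.** *If $\nu$ is not infinitely divisible, then $N(p)=O(1)$.*

**Proof.** Suppose that (5) can be satisfied along a sequence $\varepsilon\to0$, in arbitrary dimensions. Then $V$ converges in law to $\nu*\nu$. Moreover, for all $t,B>0$,

$$\max_\ell\mathsf P(Y_\ell>t)\le\mathsf P(V>B)+8\varepsilon B/t,$$

so the summands are uniformly asymptotically negligible.

By Khintchine's theorem, every weak limit of sums of such independent summands is infinitely divisible (Sato, 1999, Theorem 9.3). Hence $\nu*\nu$ is infinitely divisible. Its infinitely divisible square root lives on $[0,\infty)$ and has Laplace transform $\mathsf Ee^{-uS}$, so it equals $\nu$. This is a contradiction.

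Thus, for some fixed $\varepsilon$, (5) is impossible in every dimension. For this $\varepsilon$ and a large fixed $n$, the test has level $\alpha$. By (4), its power exceeds $\gamma$ for large $p$. ∎

**Remark 3.3.** Suppose the null hypothesis is restricted to sources of kurtosis at most a fixed $\kappa_0\ge3$. Then $\mathsf EY_\ell^2\le\kappa_0(\mathsf EY_\ell)^2$. Cauchy–Schwarz and Hölder's inequality give

$$\mathsf E[Y_\ell/V]\ge(\mathsf E\sqrt{Y_\ell})^2/\mathsf EV\ge\mathsf EY_\ell/(\kappa_0\mathsf EV).$$

So (5) implies $\operatorname{Var}V\le8\kappa_0^2\varepsilon(\mathsf EV)^2$, which excludes the nondegenerate limit $\nu*\nu$. Under this restriction, a bounded sample suffices for every $\nu$.

### 3.3 Infinitely divisible scales

In this case (5) can hold. We show that it requires each observation to contain many large sources. Two observations then share one, and their angle reveals it.

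**Lemma 3.4.** *Let $\theta>0$ and suppose that $\mathsf P(V\le B)\ge1/2$. In a finite sample of copies of $U$, say that a collision occurs if, for some $\ell$, two observations have $Y_\ell>\theta$. Then*

$$\mathsf P\Big(\max_{i<j}|\cos(U_i,U_j)|\ge\frac{\theta}{3(\theta+B)}\Big)\ge\frac1{64}\,\mathsf P(\text{collision}).$$

**Proof.** Condition on the first source $\ell$ at which a collision occurs, and on the values of $Y_\ell$ in all observations. Let $i,j$ be the first two observations involved.

The remaining $Y$'s are independent variables conditioned on a decreasing event, namely that no earlier source has a collision. Decreasing events are positively correlated under a product measure (Harris, 1960). So, with conditional probability at least $1/4$, both $V_i-Y_{i\ell}$ and $V_j-Y_{j\ell}$ are at most $B$.

Given such values of the $Y$'s, apply Markov's inequality to the remaining signs. With probability at least $1/4$, the contributions of the other sources to $U_i$ and to $U_j$ both have squared norm at most $2B$. Then $\|U_i\|^2\le3(Y_{i\ell}+B)$, and similarly for $j$, whatever the signs $e_{i\ell},e_{j\ell}$.

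Finally, the coefficient of $e_{i\ell}e_{j\ell}$ in $\langle U_i,U_j\rangle$ is $\sqrt{Y_{i\ell}Y_{j\ell}}$. At least one of the four choices of these two signs therefore gives $|\langle U_i,U_j\rangle|\ge\sqrt{Y_{i\ell}Y_{j\ell}}$. For that choice, the absolute cosine is at least $\theta/(3(\theta+B))$. ∎

**Proposition 3.5.** *Let $\nu$ be infinitely divisible. Put $\lambda_p=(\log p)^{1+\beta}$ under Assumption 1, and $\lambda_p=1$ otherwise. Let $\varepsilon=p^{-1/5}$ and $n=\lceil K\sqrt p/\lambda_p\rceil$. If the constant $K$ is large enough, then $\phi_{n,\varepsilon}$ has level $\alpha$ for all large $p$, and its power at $Q_{\nu,p}$ tends to one.*

**Proof.** The statement on power follows from (4). Suppose the level is exceeded for infinitely many $p$, and work along the corresponding null laws.

Since $n\varepsilon^2\to\infty$, (5) holds for large $p$. Thus $V$ converges in law to $\nu*\nu$, and eventually $\mathsf P(V\le B)\ge1/2$ for a constant $B$. Put

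$$\theta=p^{-1/6},\qquad q_\ell=\mathsf P(Y_\ell>\theta).$$

For large $p$, we have $\theta/(3(\theta+B))>\varepsilon$.

*Step 1: an upper bound on $\sum q_\ell$.* Choose an integer $b$ with $(127/128)^b\le\alpha$. Form $b$ disjoint blocks of $2m$ vectors $U_j$, where $m=\lfloor n/(2b)\rfloor$. The probability of a collision in a block is less than $1/2$, since otherwise Lemma 3.4 would give $\mathsf P(A_n\le\varepsilon)\le\alpha$.

Source $\ell$ exceeds $\theta$ in both halves of a block with probability at least $(1-e^{-mq_\ell})^2$. By independence of the sources,

$$\sum_\ell(1-e^{-mq_\ell})^2\le\log2 .$$

We have $x\le2.2(1-e^{-x})$ whenever $0\le1-e^{-x}\le\sqrt{\log 2}$. Hence $\sum_\ell(mq_\ell)^2\le4$, and for large $p$,

$$\max_\ell q_\ell\le\frac2m,\qquad\sum_\ell q_\ell\le\frac{2\sqrt p}m\le\frac{5b}K\lambda_p . \tag{6}$$

*Step 2: comparison of Laplace exponents.* Let $u_0=p^{o(1)}$ satisfy $2\Phi(u_0)\le\frac1{20}\log p$. Put $\psi_\ell(u)=\mathsf E(1-e^{-uY_\ell})$ and $\Psi=\sum_\ell\psi_\ell$. Uniformly on $[0,u_0]$, (5) gives

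$$-\sum_\ell\log(1-\psi_\ell(u))=2\Phi(u)+O(p^{-1/20}).$$

Also, $\psi_\ell(u)\le u_0\theta+q_\ell=O(p^{-1/7})$. Consequently,

$$\sup_{0\le u\le u_0}|\Psi(u)-2\Phi(u)|=O(p^{-1/20}). \tag{7}$$

*Step 3: a lower bound on $\sum q_\ell$.* Let $r$ be an integer with $1\le r\le(\log p)/100$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Define

$$R(y)=(1-T_r(y)^2)^2=\sum_{k=0}^{4r}b_ky^k,\qquad v=\frac{u_0}{4r},\qquad F(x)=R(e^{-vx}).$$

On $[0,1]$, we have $0\le R(y)\le\min\{1,4r^4(1-y)^2\}$. Also $R(1)=R'(1)=0$, so $\sum b_k=\sum kb_k=0$. The Chebyshev recurrence gives $\sum|b_k|\le(1+9^r)^2\le100^r=o(p^{1/20})$. By (7),

$$\sum_\ell\mathsf EF(Y_\ell)=-\sum_kb_k\Psi(kv)=-2\sum_kb_k\Phi(kv)+o(1)=2\int F\,d\Lambda+o(1).$$

The drift has disappeared because $\sum kb_k=0$.

For $x\le\theta$, we have $F(x)\le4r^4v\theta(1-e^{-vx})$. The values $Y_\ell\le\theta$ thus contribute at most $4r^4v\theta\,\Psi(v)=o(1)$ to the left side. Since $F\le1$,

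$$\sum_\ell q_\ell\ge2\int F\,d\Lambda-o(1). \tag{8}$$

In the general case, choose $r=1$ and $u_0=4$. Then $\int F\,d\Lambda$ is a positive constant.

Under Assumption 1, $\Phi(u)=O(u^\beta)$ at infinity. We may therefore choose $u_0=c(\log p)^{1/\beta}$, with $c$ small, and $r=\lfloor(\log p)/100\rfloor$. If $e^{-vx}=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$, then $F(x)=\sin^4(r\vartheta)$. For $x\in[1/(ru_0),2/(ru_0)]$ and large $p$, we have $r\vartheta\in[1/2,3/2]$. Hence

$$\int F\,d\Lambda\ge c'(ru_0)^\beta\ge c''(\log p)^{1+\beta}.$$

In both cases, (8) bounds $\sum q_\ell/\lambda_p$ from below by a positive constant that does not depend on $K$. For large $K$, this contradicts (6). ∎

This completes the proof of Theorem 1.1.

## 4 Affine-invariant tests

If $n\le p+1$, a sample from an absolutely continuous law is almost surely affinely independent. All such samples lie in one orbit of the affine group, so the power of an invariant test equals its size. This familiar argument gives $N_{\rm aff}(p)\ge p+2$. We now prove the upper bound of Theorem 1.3.

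### 4.1 The test statistics

For a set $J$ of at least $p+2$ indices, let $M^J$ be the orthogonal projection of $\mathbb R^J$ onto

$$\Big\{v:\ \sum_{j\in J}v_j=0,\ \sum_{j\in J}v_jX_j=0\Big\}.$$

This is the identity minus the hat matrix of a regression on $\tilde X_j=(1,X_j^\top)^\top$, and it is affine-invariant. Put

$$r^J_{ij}=\frac{M^J_{ij}}{\sqrt{M^J_{ii}M^J_{jj}}},\qquad\rho(J)=\max_{i\ne j}|r_{ij}^J|,\qquad D(a,b)=\Big(\frac{a-b}{a+b}\Big)^2 .$$

With $[n]=\{1,\dots,n\}$, our statistics are

$$\rho_n=\rho([n]),\qquad\Delta_n=\binom n2^{-1}\sum_{i<j}D\big(M^{[n]}_{ii},M^{[n]}_{jj}\big).$$

We use two standard regression identities, valid almost surely. First, deleting an observation takes a Schur complement:

$$M^{J\setminus\{k\}}_{ij}=M^J_{ij}-M^J_{ik}M^J_{jk}/M^J_{kk}. \tag{9}$$

Thus $r_{ij}^{J\setminus\{k\}}$ is the partial correlation of $i$ and $j$ given $k$. If three pairwise correlations are bounded in absolute value by $\rho<1$, the corresponding partial correlations are bounded by

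$$\frac{\rho+\rho^2}{1-\rho^2}=\frac\rho{1-\rho}. \tag{10}$$

Second, if $I\subset J$ and $|J\setminus I|\ge p+1$, Woodbury's identity gives

$$\big[(M^J_{II})^{-1}\big]_{ij}=\delta_{ij}+\tilde X_i^\top\Big(\sum_{k\in J\setminus I}\tilde X_k\tilde X_k^\top\Big)^{-1}\tilde X_j,\qquad i,j\in I. \tag{11}$$

### 4.2 Finite-sample critical values

The next lemma uses the source-by-source permutations underlying the scheme of Hallin et al. (2024), applied to the true sources of two observations.

**Lemma 4.1.** *Let $\xi,\xi'$ be independent copies of $a_0+\sum_{\ell=1}^pZ_\ell a_\ell$, where the $Z_\ell$ are independent, $a_0$ is a fixed vector, and $a_1,\dots,a_p$ are fixed unit vectors. Put*

$$h=1+\|\xi\|^2,\qquad\bar\xi=\xi/\sqrt h,\qquad\kappa=\max_{1\le\ell\le p}\langle\bar\xi,a_\ell\rangle^2,$$

*and let $\mathcal O=\{\langle\bar\xi,\bar\xi'\rangle\le-1/2\}$. Then*

$$\mathsf ED(h,h')\le96\,\mathsf E\kappa+13\,\mathsf P(\mathcal O).$$

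**Proof.** Put $s=\xi+\xi'$, $w=\xi-\xi'$, $\sigma=2+\|s\|^2$ and $\omega=2+\|w\|^2$. Then

$$h-h'=\langle s,w\rangle,\qquad2(h+h')=\sigma+\omega,\qquad4\langle\xi,\xi'\rangle=\sigma-\omega .$$

In particular, $\omega\ge3\sigma$ implies $\mathcal O$.

Condition on the unordered pairs $\{Z_\ell,Z'_\ell\}$. Then $s$ is fixed and $w=\sum_\ell e_\ell d_\ell a_\ell$, with fixed $d_\ell$ and independent fair signs $e_\ell$. Put $V=\sum d_\ell^2$. The variable $\|w\|^2$ has conditional mean $V$ and second moment at most $3V^2$. By the Paley–Zygmund inequality, it is at least $V/2$ with conditional probability at least $1/12$. Hence

$$\mathsf P(V\ge6\sigma)\le12\,\mathsf P(\mathcal O).$$

If $V<6\sigma$, the conditional mean of $D(h,h')$ is at most

$$\frac4{\sigma^2}\sum_\ell d_\ell^2\langle s,a_\ell\rangle^2\le\frac{24}\sigma\max_\ell\langle s,a_\ell\rangle^2=:H .$$

So $\mathsf ED(h,h')\le12\,\mathsf P(\mathcal O)+\mathsf E\min(1,H)$.

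Outside $\mathcal O$, we have $\sigma=h+h'+2\langle\xi,\xi'\rangle\ge(h+h')/2$. Cauchy–Schwarz gives $\langle s,a_\ell\rangle^2\le(h+h')(\kappa+\kappa')$. Thus $H\le48(\kappa+\kappa')$ outside $\mathcal O$, and the claim follows. ∎

**Proposition 4.2.** *Let $t\ge3$ be an integer, $\varepsilon=1/(4t)$, and $n\ge p+2t+2$. Under every law in $\mathcal H_0$,*

$$\mathsf E\big[\Delta_n1\{\rho_n\le\varepsilon\}\big]\le918\,\varepsilon+\frac{122}{\sqrt{\varepsilon p}}=:b(\varepsilon,p).$$

*Consequently, the test that rejects when*

$$\rho_n\le\varepsilon\quad\text{and}\quad\Delta_n\ge b(\varepsilon,p)/\alpha \tag{12}$$

*has level $\alpha$.*

**Proof.** *Step 1: choice of a subsample.* For $n-2t\le m\le n$, put

$$\mathcal F_m=\{\rho([m])\le1/(4t-n+m)\}.$$

These thresholds lie in $[\varepsilon,2\varepsilon]$. By (9) and (10), $\mathcal F_n\subset\mathcal F_{n-1}\subset\dots\subset\mathcal F_{n-2t}$. We can therefore fix $m\in\{n,n-2,\dots,n-2t+2\}$ such that

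$$\mathsf P(\mathcal F_{m-2}\setminus\mathcal F_m)\le1/t=4\varepsilon . \tag{13}$$

On $\mathcal F_n$, passing from $M^{[n]}$ to $M^{[m]}$ multiplies each remaining diagonal entry by a factor between $(1-4\varepsilon^2)^{2t}\ge1-2\varepsilon$ and $1$. Since $D(a,b)=\tanh^2(\frac12\log(a/b))$, this changes $D$ by at most $2\varepsilon$. By exchangeability,

$$\mathsf E[\Delta_n1_{\mathcal F_n}]\le2\varepsilon+\mathsf E\big[D\big(M^{[m]}_{m-1,m-1},M^{[m]}_{mm}\big)1_{\mathcal F_{m-2}}\big].$$

*Step 2: two held-out observations.* Condition on $X_1,\dots,X_{m-2}$, and put

$$A=\Big(\sum_{j\le m-2}\tilde X_j\tilde X_j^\top\Big)^{-1/2},\qquad\xi=A\tilde X_{m-1},\qquad\xi'=A\tilde X_m .$$

These vectors satisfy the hypotheses of Lemma 4.1. By (11), the term $D$ in the bound of Step 1 equals $D(h,h')$, and $r^{[m]}_{m-1,m}=-\langle\bar\xi,\bar\xi'\rangle$. In particular, $\mathcal O$ is disjoint from $\mathcal F_m$.

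Let $\zeta$ be the unconditional probability of $\{\kappa\ge5\varepsilon\}\cap\mathcal F_{m-1}$. By (13),

$$\mathsf P(\mathcal O\cap\mathcal F_{m-2})\le4\varepsilon,\qquad\mathsf E[\kappa1_{\mathcal F_{m-2}}]\le9\varepsilon+\zeta .$$

Lemma 4.1 then gives

$$\mathsf E[\Delta_n1_{\mathcal F_n}]\le918\,\varepsilon+96\,\zeta . \tag{14}$$

*Step 3: a bound on $\zeta$.* For $i<j\le m$, define

$$\mathcal G_{ij}=\big\{|r^{[m]}_{ij}|\ge5\varepsilon/2,\ \ \rho([m]\setminus\{i\})\le2\varepsilon,\ \ \rho([m]\setminus\{j\})\le2\varepsilon\big\}.$$

These events are pairwise disjoint. To see this, suppose that $\mathcal G_{ij}$ and another of them both occur. Then some $k\notin\{i,j\}$ has $\rho([m]\setminus\{k\})\le2\varepsilon$. All three partial correlations of the block of $M^{[m]}$ indexed by $i,j,k$ are thus bounded by $2\varepsilon$.

This block is invertible because $m\ge p+4$. Up to sign, its partial correlations are the correlations of its inverse, and conversely. Applying (10) to the inverse gives $|r^{[m]}_{ij}|\le2\varepsilon/(1-2\varepsilon)<5\varepsilon/2$, a contradiction. By exchangeability,

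$$\mathsf P(\mathcal G_{m-1,m})\le\binom m2^{-1}\le2/p^2 .$$

Condition again on the first $m-2$ observations. Let $\mathcal A$ be the set of values of $X_{m-1}$ for which $\kappa\ge5\varepsilon$ and $\mathcal F_{m-1}$ holds. Partition $\mathcal A$ into at most $2p$ cells, on each of which $\langle\bar\xi,a\rangle\ge\sqrt{5\varepsilon}$ for a fixed $a\in\{\pm a_1,\dots,\pm a_p\}$.

If $z$ is the conditional probability of $\mathcal A$, then $X_{m-1}$ and $X_m$ fall in a common cell with conditional probability at least $z^2/(2p)$. Given that cell, they are i.i.d., so

$$\mathsf E\langle\bar\xi,\bar\xi'\rangle=\|\mathsf E\bar\xi\|^2\ge5\varepsilon .$$

This inner product is at most one. It is therefore at least $5\varepsilon/2$ with probability at least $5\varepsilon/2$, and in that case $\mathcal G_{m-1,m}$ occurs. Since $\mathsf Ez=\zeta$, Jensen's inequality gives

$$\frac{5\varepsilon\zeta^2}{4p}\le\mathsf P(\mathcal G_{m-1,m})\le\frac2{p^2}.$$

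Substituting $\zeta\le\sqrt{8/(5\varepsilon p)}$ in (14) proves the bound. The level of (12) follows from Markov's inequality. ∎

### 4.3 Consistency

Let $\Delta_\nu=\mathsf ED(S,S')$, where $S,S'$ are independent with law $\nu$. This number is positive because $\nu$ is nondegenerate.

**Proposition 4.3.** *Assume $\mathsf ES^{-2}<\infty$. Fix $\varepsilon=1/(4t)$, with $t\ge3$ an integer, such that $918\varepsilon<\alpha\Delta_\nu$. Let $k=\lceil24\varepsilon^{-2}\log p\rceil$ and $n=p+1+k$. Then the power of (12) at $Q_{\nu,p}$, and hence at all its invertible affine images, tends to one.*

**Proof.** Write $X_j=G_j/s_j$ with $s_j=S_j^{-1/2}$, and put $s=(s_1,\dots,s_n)^\top$. The range of $M^{[n]}$ consists of the vectors $(s_jw_j)_j$ with $w\perp s$ and $\sum_jw_jG_j=0$. Given $s$, these $w$ form a uniformly distributed $k$-dimensional subspace of $s^\perp$.

Such a subspace is obtained by projecting the columns of a standard Gaussian $n\times k$ matrix onto $s^\perp$. Denote the rows of this matrix by $g_j\in\mathbb R^k$, and put

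$$\bar g=\sum_j\frac{s_jg_j}{\|s\|},\qquad\tilde g_j=g_j-\frac{s_j\bar g}{\|s\|},\qquad W=\sum_j\frac{s_j^2\tilde g_j\tilde g_j^\top}{\|s\|^2}.$$

We may then represent the projection as

$$M^{[n]}_{ij}=\|s\|^{-2}s_is_j\,\tilde g_i^\top W^{-1}\tilde g_j .$$

By the law of large numbers, $\eta:=\sum_js_j^4/\|s\|^4=O_{\mathsf P}(1/n)$. Moreover,

$$\mathsf E\Big[\Big\|\sum_j\frac{s_j^2g_jg_j^\top}{\|s\|^2}-I_k\Big\|_F^2\,\Big|\,s\Big]=k(k+1)\eta,\qquad\max_j\|\tilde g_j-g_j\|\le\eta^{1/4}\|\bar g\| .$$

Both right sides tend to zero in probability, since $\bar g\sim N(0,I_k)$. Thus $\|W-I_k\|_{\rm op}\to0$ in probability.

With probability tending to one, $\min_j\|g_j\|^2\ge k/2$. Also, $\max_{i<j}|\cos(g_i,g_j)|\le\varepsilon/2$ except on an event of probability at most $n^2e^{-k\varepsilon^2/8}\to0$. Consequently,

$$\rho_n\le\varepsilon/2+o_{\mathsf P}(1),\qquad\|s\|^2M^{[n]}_{jj}=s_j^2\|g_j\|^2(1+o_{\mathsf P}(1))\quad\text{uniformly in }j.$$

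So $\Delta_n$ differs by $o_{\mathsf P}(1)$ from the U-statistic with kernel $D$ computed from the i.i.d. variables $s_j^2\|g_j\|^2/k$. The variance of this U-statistic is $O(1/n)$, and its mean tends to $\mathsf ED(1/S,1/S')=\Delta_\nu$. Since $b(\varepsilon,p)/\alpha\to918\varepsilon/\alpha<\Delta_\nu$, both conditions in (12) hold with probability tending to one. ∎

Propositions 4.2 and 4.3 complete the proof of Theorem 1.3.

## 5 Conclusions

When the level must hold for all mixing matrices and source densities, a Gaussian scale mixture can be detected from a bounded sample exactly when its scale is not infinitely divisible. For a fixed Student law, order $\sqrt p/(\log p)^{3/2}$ observations are necessary and sufficient. Requiring affine invariance raises this number to $p+O(\log p)$, and no estimate of the mixing matrix is needed to attain that bound.

The tests above were designed to establish these orders. Their constants are large, and we make no claim about their performance in moderate dimensions. We have not determined the order of $N(p)$ for infinitely divisible scales outside Assumption 1, nor whether $N_{\rm aff}(p)-p$ is unbounded at Student alternatives.

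## Appendix: Proof of Lemma 2.3

We delete the smallest jumps of $\Lambda$ and restore their moments by reweighting larger ones.

Let $r=\lceil2L\rceil$. Let $\Lambda_1$ be the measure with constant density $\frac12c_1(2h)^{-1-\beta}$ on $[h,2h]$, where $h\asymp r^{-1/\beta}$ is chosen so that its mass is $8r$. Put

$$\delta=hr/15,\qquad\tau=\delta/r^2\asymp r^{-1-1/\beta}.$$

Since $\beta<1$, for large $r$ we have $\tau<h<2h<\delta<x_1$. In particular, $\Lambda_1\le\Lambda/2$.

*Step 1: a polynomial inequality.* Define the Fejér polynomial $w$, of degree $r-1$, by

$$w(\delta\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2 .$$

It satisfies $0\le w(x)\le\min(1,\tau/x)\le(\tau/x)^\beta$ on $(0,\delta]$, and $w\ge4/\pi^2$ on $[0,\tau]$.

Let $q$ be a polynomial of degree less than $r$, and let $m_q$ be the maximum of $|qw|$ on $[0,\delta]$. Markov's inequality for polynomials bounds $|(qw)'|$ on this interval by $2(2r)^2m_q/\delta=8m_q/\tau$. Hence $\int_0^\delta|qw|\,dx\ge\tau m_q/16$, and

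$$\sup_{[0,\tau]}|q|\le4\pi^2\tau^{\beta-1}\int_0^\delta|q(x)|x^{-\beta}dx .$$

Put $x_0=\theta\tau$ with $\theta\in(0,1)$. Assumption 1 now gives

$$\int_0^{x_0}|q(x)|\,x\,\Lambda(dx)\le\frac{4\pi^2c_2\,\theta^{1-\beta}}{c_1(1-\beta)}\int_0^\delta|q(x)|\,x\,\Lambda(dx).$$

Fix $\theta$, independently of $r$, so that the constant on the right is at most $1/3$. Then

$$\int_0^{x_0}|q(x)|\,x\,\Lambda(dx)\le\frac12\int_{x_0}^\delta|q(x)|\,x\,\Lambda(dx). \tag{15}$$

*Step 2: moment matching.* View the polynomials of degree less than $r$ as a subspace of $L^1([x_0,\delta],x\Lambda(dx))$. By (15), the functional $q\mapsto\int_0^{x_0}q(x)\,x\,\Lambda(dx)$ has norm at most $1/2$ on this subspace. By the Hahn–Banach theorem, there is a function $g$ supported in $[x_0,\delta]$, with $|g|\le1/2$, such that

$$\int_0^{x_0}x^k\Lambda(dx)=\int x^kg(x)\Lambda(dx),\qquad k=1,\dots,r .$$

Let $\nu'$ be the compound Poisson law with Lévy measure $\Lambda'=(1+g)1_{(x_0,\infty)}\Lambda$. Its jump rate is at most

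$$\tfrac32\Lambda((x_0,\infty))=O(\tau^{-\beta})=O(r^{1+\beta}).$$

The signed measure $\Lambda-\Lambda'$ lives on $(0,\delta]$, is dominated in absolute value by $\Lambda$, and annihilates $x,\dots,x^r$. Moreover, $\Lambda'\ge\Lambda_1$.

*Step 3: total variation.* For $s\in[0,1]$, let $\mu_s$ be the driftless infinitely divisible law with Lévy measure $s\Lambda+(1-s)\Lambda'-\Lambda_1$. Then $\nu$ and $\nu'$ are the convolutions of $\mu_1$ and $\mu_0$, respectively, with the compound Poisson law of Lévy measure $\Lambda_1$.

The latter is the law of a sum of a Poisson$(8r)$ number of uniform variables on $[h,2h]$. That number is at most $r$ with probability at most $e^{-r}$. If $f$ is the density of a sum of $r+1$ such uniform variables, it follows that

$$d_{\rm TV}(\nu,\nu')\le e^{-r}+\|f*(\mu_1-\mu_0)\|_1 .$$

Differentiating the characteristic function of $\mu_s$ in $s$ shows that

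$$f*(\mu_1-\mu_0)=H*\int_0^1\mu_s\,ds,\qquad H=\int\{f(\cdot-x)-f\}\,(\Lambda-\Lambda')(dx).$$

The integral defining $H$ converges in $L^1$, since $f'\in L^1$ and $\int_0^\delta x\,\Lambda(dx)<\infty$.

We have $\|f^{(r)}\|_1\le(2/h)^r$. Taylor's formula in $L^1$ and the matching of moments give

$$\|H\|_1\le\frac{(2/h)^r}{r!}\int_0^\delta x^r\Lambda(dx)\le c_2\delta^{-\beta}\Big(\frac{2e\delta}{hr}\Big)^r\le c_2\delta^{-\beta}e^{-r},$$

because $2e/15<e^{-1}$. Finally, $\delta^{-\beta}=O(r)$. Thus $d_{\rm TV}(\nu,\nu')=O(re^{-r})$, which is at most $e^{-L}$ for large $L$. ∎
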